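# The Saturation Rank of Personalized Federated DPO with LoRA Adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated Direct Preference Optimization (pFedDPO) trains a shared base together with one private rank-$r$ adapter per client, so that the adapters absorb gradient heterogeneity. However, its analysis leaves open how large $r$ must be for them to absorb all of it. We determine this **saturation rank** for $N$ clients and an $m\times n$ weight matrix, $m\ge n$. Up to an additive 2, it equals $\lceil n\rho_N(m/n)\rceil$ for an explicit function $\rho_N$. For square matrices and $N\ge4$ we get $\rho_N=1-1/\sqrt N$, as a parameter count predicts. Above a critical aspect ratio the count fails and $\rho_N$ becomes an infinite staircase. There the formula is exact, and an optimal base comes from one linear system. For the published pFedDPO configuration the saturation rank is exactly 576, while the parameter count gives 565. At any fixed relative distance below the threshold, a dimension-free fraction of the heterogeneity survives on random DPO instances, whatever the training algorithm.

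## 1 Introduction

Convergence bounds for federated Direct Preference Optimization (DPO) contain a floor proportional to the gradient diversity $\kappa^2$ of the clients [1]. Jiang and Sarkar [2] propose pFedDPO, which adds a private LoRA adapter to a *trainable* shared base. Their analysis replaces $\kappa^2$ by the heterogeneity $\kappa^2_{\rm eff}$ that remains after adaptation. The most this approach can achieve is $\kappa_{\rm eff}=0$ at the trained model.

Their appendix gives a first-order sufficient condition for saturation: each adapter should span the joint column space of all gradient deviations. For generic clients this asks for full rank. A trainable base can do better, because it can move to a point that is close in rank to all clients at once. Letting each client choose a different group of columns shows that rank $n-\lfloor n/N\rfloor$ suffices. Counting parameters shows that $N(m-r)(n-r)\le mn$ is necessary. For square matrices, these bounds place the rank saved between about $n/N$ and $n/\sqrt N$.

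Our contributions are as follows. We close this gap for every $N$, $m$ and $n$, and find that neither bound is right in general (Theorem 1). The upper bound holds for arbitrary smooth losses that are bounded below, and the lower bound holds for almost every instance in a log-linear DPO family. We also show that the threshold governs approximate removal of heterogeneity as well as exact removal (Theorem 2).

## 2 Background and Problem Setup

**pFedDPO.** There are $N\ge2$ clients and one adapted matrix $W\in\mathbb R^{m\times n}$. After transposing, we may assume $c:=m/n\ge1$. Client $i$ has a loss $\mathcal L^i$ and an adapter $\phi_i=(B_i,A_i)\in\mathbb R^{m\times r}\times\mathbb R^{r\times n}$. Its base gradient is $g_i=\nabla\mathcal L^i(W+B_iA_i)$, and $\bar g$ is the mean of the $g_i$. All norms are Euclidean. We study the residual

$$\mathcal R(W,\phi):=\|\bar g\|^2+\frac1N\sum_i\|g_i-\bar g\|^2=\frac1N\sum_i\|g_i\|^2 .$$

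As in [2], let $F_i(W)=\inf_{\phi_i}\mathcal L^i(W+B_iA_i)$ and $F=\frac1N\sum_iF_i$. With optimal adapters, $\mathcal R=\|\nabla F\|^2+\kappa^2_{\rm eff}$ wherever the $F_i$ are differentiable. A lower bound on $\mathcal R$ therefore bounds $\kappa^2_{\rm eff}$ at every stationary point. It also covers unconverged adapters.

**Tabular DPO.** Our lower bounds use the following log-linear instances. Each entry $(j,k)$ is an equally likely prompt with two responses, whose features are the matrix unit $E_{jk}$ and $0$. The reference policy is $W=0$. Client $i$ prefers the first response with probability $(P_i)_{jk}\in(0,1)$. With inverse temperature $\beta$ and the sigmoid $\sigma$ applied entrywise, the DPO loss satisfies

$$\nabla\mathcal L^i(W)=\frac{\beta}{mn}\big(\sigma(\beta W)-P_i\big),\qquad \kappa^2=\frac{\beta^2}{N(mn)^2}\sum_i\|P_i-\bar P\|^2\le\frac{\beta^2}{4mn}. \tag{1}$$

**Saturation.** Put $M=Nmn$. The tuples of effective weights available to pFedDPO form the cone

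$$\mathcal V_r=\{(W+B_1A_1,\dots,W+B_NA_N)\}\subseteq\mathbb R^M .$$

For a tabular instance $P=(P_i)_i$, equation (1) gives

$$\inf_{W,\phi}\mathcal R=\frac{\beta^2}{N(mn)^2}\operatorname{dist}\big(P,\sigma(\mathcal V_r)\big)^2. \tag{2}$$

**Proposition 1.** *The following are equivalent:*

1. *$\inf\mathcal R=0$ for all $C^1$ losses that are bounded below;*
2. *$\inf\mathcal R=0$ for all tabular instances;*
3. *$\mathcal V_r$ is dense;*
4. *$\mathcal V_r$ contains almost every tuple.*

*Proof.* Item 1 contains item 2. Item 2 implies item 3 by (2), since $\sigma$ is a homeomorphism. A $C^1$ function that is bounded below has arbitrarily small gradients, so item 3 implies item 1 by continuity. Items 3 and 4 are equivalent because $\mathcal V_r$ is semialgebraic. ∎

The **saturation rank** $r_{\rm sat}$ is the least $r$ with these properties. From this rank on, density gives $\inf F=\frac1N\sum_i\inf\mathcal L^i$, so adapters match fully private matrices. If a tuple of client minimizers lies in $\mathcal V_r$ itself, the corresponding base minimizes every $F_i$ and has $\kappa_{\rm eff}=0$.

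## 3 The Saturation Rank

**Threshold.** Define

$$t_0=0,\qquad t_{k+1}=\frac1{N(1-t_k)}\quad\text{while }t_k<1 .$$

The sequence is $0,\frac12,1$ for $N=2$ and $0,\frac13,\frac12,\frac23,1$ for $N=3$. For $N\ge4$ it increases to $t_\infty=\frac12\big(1-\sqrt{1-4/N}\big)$, and we set

$$\lambda_N=\frac{1-t_\infty}{t_\infty}=\frac{N-2+\sqrt{N^2-4N}}2 .$$

The threshold is

$$\rho_N(c)=\begin{cases}\dfrac{1+c-\sqrt{(c-1)^2+4c/N}}2,& N\ge4\text{ and }c\le\lambda_N,\\[2ex] \displaystyle\min_{k\ge0}\ \max\{1-t_{k+1},\ c\,t_k\},&\text{otherwise.}\end{cases}$$

The first line is the parameter count. We call the second case the *staircase regime*. Let $r_\star=\lceil n\rho_N(c)\rceil$.

**Algorithm.** In the staircase regime, a base for given client optima $W_1,\dots,W_N$ is computed as follows.

- Draw independent Gaussian matrices $X_i\in\mathbb R^{n\times(n-r_\star)}$.
- Draw a Gaussian element $(G,H)\in\mathbb R^{n\times n}\times\mathbb R^{m\times n}$ of the solution space of the linear system $(W_iG-H)X_i=0$, $i\in[N]$.
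- Return $W=HG^{-1}$.

If $G$ is invertible, then $(W_i-W)GX_i=0$, so each $W_i-W$ has rank at most $r_\star$.

**Analysis.** The first theorem locates the saturation rank.

**Theorem 1 (Saturation rank).** *Let $N\ge2$ and $m\ge n\ge1$.*

*(a) If $r<r_\star$, then $\mathcal V_r$ lies in a proper algebraic subset of $\mathbb R^M$, and $\inf\mathcal R>0$ for almost every tabular instance.*

*(b) In the staircase regime, $r_{\rm sat}=r_\star$. For almost every $(W_i)_i$, the algorithm succeeds with probability one.*

*(c) In all cases, $r_\star\le r_{\rm sat}\le r_\star+2$. If $m$ and $n$ are even, then $r_{\rm sat}\le2\lceil r_\star/2\rceil$.*

***Proof sketch.*** By the stationarity identity of [2, Lemma 1], a converged adapter confines $g_i$ to $\ker B_i^\top\otimes\ker A_i$. A stationary base has $\sum_ig_i=0$. Residual heterogeneity is therefore a linear relation among $N$ tensor product subspaces. We decide exactly when generic subspaces of this form are independent. The answer is the parameter count, after rounding $1-r/n$ and $1-r/m$ up to a set with infinitely many gaps when $N\ge4$. This settles the problem over $\mathbb C$. Real solutions come from the linear system in case (b) and from a nonzero Euler class in case (c). The full proof is in Appendix A.

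Part (a) alone would allow the residual to become negligible in high dimension. The second theorem excludes this.

**Theorem 2 (Heterogeneity below the threshold).** *Let $r<r_\star$ and*

$$\gamma_0=\max\Big\{\tfrac12(r_\star-r)^2,\ N(m-r)(n-r)-mn\Big\}.$$

*Draw all preference probabilities of a tabular instance independently and uniformly from $(0,1)$. With probability at least $1-2^{-Nmn}$, every base and every choice of rank-$r$ adapters satisfy*

$$\mathcal R(W,\phi)\ \ge\ 10^{-6Nmn/\gamma_0}\,\kappa^2 .$$

*If $r\le r_\star-\varepsilon n$, the factor is at least $10^{-12Nc/\varepsilon^2}$, independently of $n$.*

***Proof sketch.*** A rank-reduction argument shows that $\mathcal V_r$ has codimension at least $\gamma_0$. We then cover $\sigma(\mathcal V_r)$ by slicing along coordinate flats, which the sigmoid preserves. No bound on the adapters is needed. The full proof is in Appendix B.

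## 4 Examples

**The published configuration.** The experiments of [2] use $N=5$ and matrices of shape $2304\times768$, up to transposition. The table evaluates Theorem 1 for $N=5$ and $n=768$.

| $m$ | Parameter count | $r_{\rm sat}$ | Column splitting | Frozen base |
|---|---|---|---|---|
| 768 | 425 | 425 or 426 | 615 | 768 |
| **2304** | 565 | **576** | 615 | 768 |
| 3072 | 579 | 615 | 615 | 768 |

The lower bound 576 can be checked by hand. The columns of $W_2-W_1$, $W_3-W_1$ and $W_4-W_1$ generically span $\mathbb R^{2304}$. They lie in the span of the columns of $B_1,\dots,B_4$, so $4r\ge2304$. Theorem 1 shows that the fifth client costs nothing more.

**The staircase.** For $N\ge4$, flat and sloped pieces alternate infinitely often as $c$ decreases to $\lambda_N$. For $N=5$ they accumulate at $(3+\sqrt5)/2$ and begin as follows.

| $c$ | $[4,\infty)$ | $[\frac{15}4,4]$ | $[3,\frac{15}4]$ | $[\frac{44}{15},3]$ | $[\frac{11}4,\frac{44}{15}]$ |
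|---|---|---|---|---|---|
| $\rho_5(c)$ | $4/5$ | $c/5$ | $3/4$ | $c/4$ | $11/15$ |

**Low-rank heterogeneity.** Jiang and Sarkar hypothesize that client differences are numerically of low rank. Suppose $W_i=W_0+UY_iV^\top$, where $U$ and $V$ have full column rank and the $Y_i$ are $p\times q$. Multiplying by one-sided inverses shows that $(W_i)_i\in\mathcal V_r$ exactly when $(Y_i)_i$ lies in the corresponding $p\times q$ cone. Theorem 1 thus applies to the shape $p\times q$. For five clients, their default rank $r=8$ absorbs almost every disagreement on a $14\times14$ block, and almost none on a $15\times15$ block.

**Exceptional clients.** Let $W_i$ be $iI_n$ padded with zero rows. The kernels of the $W_i-W$ lie in distinct eigenspaces of the top block of $W$, so $(W_i)_i\in\mathcal V_r$ requires $N(n-r)\le n$. Take the tabular instance with these optima in the published configuration, with $576\le r\le614$. Then $\inf F=\frac1N\sum_i\min\mathcal L^i$, but every minimizing sequence has $\|W\|\to\infty$. Indeed, the effective weights converge to the $W_i$, so a limit point of the bases would place $(W_i)_i$ in $\mathcal V_r$.

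**Parity.** Part (c) cannot be improved to $r_{\rm sat}=r_\star$. Let $N=4$ and $m=n\equiv2\pmod4$, so $r_\star=n/2$ is odd. The graph of a valid base must meet the graph of each $W_i$ in dimension $n/2$. By [3, Theorem 2.8], no such real subspace exists for a nonempty open set of quadruples. Hence $r_{\rm sat}=r_\star+1$.

## 5 Related Work

Zeng and Lee [4] study the expressive power of LoRA over a frozen base. Block et al. [5] train a base jointly with task adapters, assuming that the tasks are planted low-rank perturbations of one matrix. Theorem 1 gives the rank at which a shared base exists without such an assumption.

The closest mathematical work is by Fehér and Matszangosz [3], whose four-subspace problem contains the square case $N=4$, $r=n/2$. We also use their idea of obtaining real solutions from a complex problem of half the size. Over $\mathbb C$, any individual case can be decided by Schofield's recursion for general quiver representations [6], and our Proposition 2 adapts his dimension count. We know of no earlier closed form for the threshold, over either field.

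The set $\mathcal S$ in Appendix A is a rescaling of the set found by Kruglyak, Rabanovich and Samoĭlenko [7] for scalar sums of $N$ projections. The two operations in Lemma 3 are algebraic forms of the spatial and Naimark dualities for tight fusion frames [8, 9]. Lemma 5 is classical and uses castling [10]. A similar division into piecewise linear and dimension-counting regimes was conjectured for interference alignment [11]. Appendix B uses the rank reduction of Barvinok and Pataki [12, 13] and Vitushkin's slicing method, for which see [14, 15].

## 6 Conclusion

Private adapters remove the heterogeneity of generic clients at rank $\lceil n\rho_N(m/n)\rceil$, up to an additive 2. This improves the full-rank condition of [2], and no algorithm for the same architecture can lower it. At small rank, vanishing heterogeneity must come from structure in the clients' preferences.

## A Proof of Theorem 1

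### A.1 Setup

Sections A.1–A.3 work over $\mathbb C$. "Generic" means on a nonempty Zariski-open set. Annihilators $U^\perp$ refer to the standard bilinear form, and a bar denotes an average over $i$. We write $\mathrm{Gr}(a,n)$ for the Grassmannian of $a$-dimensional subspaces. For a fixed subspace $U$ of dimension $u$, we use the standard formula

$$\operatorname{codim}\{K\in\mathrm{Gr}(a,n):\dim(K\cap U)=j\}=j(n-u-a+j), \tag{3}$$

valid whenever the set is nonempty.

For $0\le r\le n$, let $\Phi_r(W,\phi)=(W+B_iA_i)_i$. Write $M-\gamma(r)$ for the maximal rank of $d\Phi_r$. It is the same over $\mathbb R$ and $\mathbb C$, and it is the dimension of the complex image. If $\gamma(r)=0$, that image contains a nonempty Zariski-open set.

Suppose all $A_i$ and $B_i$ have rank $r$, and put $K_i=\ker A_i$ and $C_i=\ker B_i^\top$. The image of $d\Phi_r$ consists of the tuples $(\dot W+\dot B_iA_i+B_i\dot A_i)_i$. Its annihilator is

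$$\Big\{(Z_i)_i:\ Z_i\in C_i\otimes K_i,\ \ \sum_iZ_i=0\Big\}, \tag{4}$$

where $C\otimes K$ is the span of the matrices $vw^\top$ with $v\in C$ and $w\in K$. Thus $\gamma(r)=0$ exactly when the spaces $C_i\otimes K_i$ are linearly independent for generic $C_i$ and $K_i$ of dimensions $m-r$ and $n-r$.

Define the closed set

$$\mathcal S=\{t_k\}_k\cup\{1-t_k\}_k\cup\{x:Nx(1-x)\ge1\}.$$

The last part is empty for $N\le3$ and equals $[t_\infty,1-t_\infty]$ otherwise. The complement of $\mathcal S$ in $[0,1]$ consists of the intervals $(t_k,t_{k+1})$ and $(1-t_{k+1},1-t_k)$. For $x\in[0,1]$, let $\lceil x\rceil_{\mathcal S}$ be the least element of $\mathcal S$ that is at least $x$.

**Lemma 1 (Spacing).** *If $s<s'$ lie in $\mathcal S$, then $Ns'(1-s)\ge1$. If equality holds, no element of $\mathcal S$ lies strictly between them.*

*Proof.* The successor of $t_k$ in $\mathcal S$ is $t_{k+1}$, and that of $1-t_{k+1}$ is $1-t_k$. In both cases the successor makes the product equal to 1. Every other $s<1$ in $\mathcal S$ has $Ns(1-s)\ge1$. Both claims follow because the product is strictly increasing in $s'$. ∎

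**Lemma 2 (Rounded count).** *For $\rho\in[0,1]$ and $c\ge1$,*

$$N\,\lceil1-\rho\rceil_{\mathcal S}\,\lceil1-\rho/c\rceil_{\mathcal S}\le1\iff\rho\ge\rho_N(c). \tag{5}$$

*Proof.* Put $x=1-\rho$ and $y=1-\rho/c$, so $x\le y$. We claim that the left side holds exactly when one of the following does:

- (A) $x\le t_{k+1}$ and $y\le1-t_k$ for some $k$;
- (B) $N\ge4$, $y\le1-t_\infty$ and $Nxy\le1$.

Condition (A) suffices because $Nt_{k+1}(1-t_k)=1$. Under (B), either $x\ge t_\infty$ and both numbers lie in $\mathcal S$, or their roundings are at most $t_\infty$ and $1-t_\infty$. So (B) suffices too.

Conversely, assume the left side. If $y=0$, then (A) holds with $k=0$. If $\lceil y\rceil_{\mathcal S}=1-t_k>0$, then (A) holds with that $k$. Otherwise $N\ge4$ and $\lceil y\rceil_{\mathcal S}\le1-t_\infty$, which gives (B).

Condition (A) says that $\rho\ge\max\{1-t_{k+1},ct_k\}$ for some $k$. This settles $N\le3$. For $N\ge4$, let $\rho^0$ be the smaller root of $Nxy=1$, which is the first line in the definition of $\rho_N$. Then (B) says that $\rho\ge\max\{ct_\infty,\rho^0\}$, and (A) implies $\rho\ge\rho^0$.

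If $c\le\lambda_N$, then at $\rho=ct_\infty$ we have $Nxy=(1-ct_\infty)/t_\infty\ge1$. Hence $\rho^0\ge ct_\infty$, and the threshold is $\rho^0$. If $c>\lambda_N$, then $\max\{1-t_{k+1},ct_k\}=ct_k<ct_\infty$ for all large $k$. Hence (B) implies (A), and the minimum over $k$ is attained. ∎

### A.2 Slopes of Subspace Systems

A *system* $K$ consists of subspaces $K_1,\dots,K_N$, of any dimensions, in a finite-dimensional space $E\ne0$. For $0\ne U\subseteq E$, define

$$\operatorname{sl}(U)=\frac{\sum_i\dim(K_i\cap U)}{N\dim U},\qquad\mu(K)=\max_U\operatorname{sl}(U).$$

The system is *semistable of slope $x$* if $\mu(K)=\operatorname{sl}(E)=x$.

**Lemma 3 (Possible slopes).** *Every system has $\mu(K)\in\mathcal S$.*

*Proof.* Restricting to a maximizing $U$, we may assume that the system is semistable of slope $x$. Let $n=\dim E$. We construct two further semistable systems.

The first consists of the annihilators $K_i^\perp$. For $U$ of dimension $u$,

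$$\sum_i\dim(K_i^\perp\cap U^\perp)=\sum_i\big(n-u-\dim K_i+\dim(K_i\cap U)\big)\le N(1-x)(n-u),$$

with equality at $U=0$. So this system is semistable of slope $1-x$.

For the second, suppose $x>1/N$. The $K_i$ span $E$, since otherwise their sum would have larger slope. Put

$$E'=\Big\{(z_i)_i\in\bigoplus_iK_i:\sum_iz_i=0\Big\},\qquad K_i'=\{z\in E':z_i=0\}.$$

Then $\dim E'=(Nx-1)n>0$. Given $0\ne U'\subseteq E'$, let $U_i\subseteq K_i$ be its $i$-th projection, and put $U=\sum_iU_i$ and $d=\sum_i\dim U_i$. Semistability gives $d\le Nx\dim U$. Since $U'$ lies in the kernel of $\bigoplus_iU_i\to U$, we get $\dim U'\le d-\dim U\le d\,(1-\frac1{Nx})$. Therefore

$$\operatorname{sl}(U')=1-\frac d{N\dim U'}\le\psi(x):=1-\frac x{Nx-1}.$$

For $U'=E'$, the bound $d\le Nxn$ gives the reverse inequality. So $K'$ is semistable of slope $\psi(x)$.

No semistable slope lies in $(t_0,t_1)$, because a line inside a nonzero $K_i$ has slope at least $1/N=t_1$. The function $\psi$ is strictly increasing on $(t_1,1]$, and the recursion gives $\psi(t_{k+2})=t_k$. It thus maps $(t_1,t_2)$ to negative numbers, which excludes that interval. It maps $(t_{k+2},t_{k+3})$ into $(t_k,t_{k+1})$, which excludes all later intervals by induction. The first construction excludes their mirror images. ∎

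**Lemma 4 (Generic slope).** *For generic $K\in\mathrm{Gr}(a,n)^N$, we have $\mu(K)=\lceil a/n\rceil_{\mathcal S}$.*

*Proof.* Subspaces $U$ of dimension $u$ form a family of dimension $u(n-u)$, and there are finitely many possible patterns $j_i=\dim(K_i\cap U)$. By (3), a pattern that occurs for generic $K$ satisfies

$$u(n-u)\ge\sum_ij_i(n-u-a+j_i)\ge N\bar j\,(n-u-a+\bar j). \tag{6}$$

The second inequality is convexity.

Let $U$ have the largest dimension among subspaces of slope $s'=\mu(K)$. By Lemma 3, $s'\in\mathcal S$. If $U=\mathbb C^n$, then $s'=a/n$ and we are done.

Otherwise consider the system $(K_i+U)/U$ in $\mathbb C^n/U$. The whole quotient has slope $z=(a-\bar j)/(n-u)$. Its maximal slope $s\ge z$ lies in $\mathcal S$. For $U'\supsetneq U$, the space $U'/U$ meets $(K_i+U)/U$ in dimension $\dim(K_i\cap U')-j_i$. Hence $\operatorname{sl}(U')$ is an average of $s'$ and $\operatorname{sl}(U'/U)$ with positive weights. The choice of $U$ then forces $s<s'$.

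Dividing (6) by $u(n-u)$ and using Lemma 1 gives

$$1\ge Ns'(1-z)\ge Ns'(1-s)\ge1 .$$

So $z=s$, and $s,s'$ are consecutive in $\mathcal S$. Since $a/n$ lies strictly between $z$ and $s'$, its rounding is $s'$. ∎

### A.3 Independence of Tensor Product Subspaces

**Proposition 2.** *For generic $K\in\mathrm{Gr}(a,n)^N$ and $C\in\mathrm{Gr}(b,m)^N$, the spaces $C_i\otimes K_i$ are linearly independent if and only if*

$$N\,\lceil a/n\rceil_{\mathcal S}\,\lceil b/m\rceil_{\mathcal S}\le1 .$$

*Proof.* Let $\Omega$ be a nonempty open set of pairs $(K,C)$ on which the conclusion of Lemma 4 holds for both systems. Independence is also an open condition.

*Necessity.* Choose $(K,C)\in\Omega$ such that the spaces $C_{\pi(i)}\otimes K_i$ are independent for every permutation $\pi$. Let $U$ and $V$ have maximal slope for $K$ and $C$. The spaces $(C_{\pi(i)}\cap V)\otimes(K_i\cap U)$ are independent inside $V\otimes U$, so

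$$\sum_i\dim(C_{\pi(i)}\cap V)\dim(K_i\cap U)\le\dim V\dim U .$$

Averaging over $\pi$ gives $N\mu(K)\mu(C)\le1$.

*Sufficiency.* Let

$$\mathcal I=\{(K,C,f)\in\Omega\times\mathbb C^{m\times n}:\ C_i\subseteq(fK_i)^\perp\text{ for all }i\}.$$

The fiber over $(K,C)$ is the annihilator of $\sum_iC_i\otimes K_i$. If independence failed everywhere, every fiber would have dimension greater than $mn-Nab$. So it suffices to prove $\dim\mathcal I\le\dim\Omega+mn-Nab$.

Stratify $\mathcal I$ by $q=\operatorname{rank}f$ and $q_i=\dim fK_i$. Matrices of rank $q$ have dimension $mn-(m-q)(n-q)$. Given $f$, the condition $\dim(K_i\cap\ker f)=a-q_i$ has codimension $(a-q_i)(q-q_i)$, by (3). Given $f$ and $K_i$, the condition on $C_i$ has codimension $bq_i$. The stratum therefore has dimension at most $\dim\Omega+mn-Nab+\Delta$, where

$$\Delta=\sum_i(a-q_i)(b-q+q_i)-(m-q)(n-q).$$

Take a point of a nonempty stratum. The subspace $\ker f$ gives $0\le a-\bar q\le\mu(K)(n-q)$. Both $C_i$ and $(\operatorname{im}f)^\perp$ lie in $(fK_i)^\perp$, which has dimension $m-q_i$. They thus meet in dimension at least $b-q+q_i$, so $b-q+\bar q\le\mu(C)(m-q)$. Each summand of $\Delta$ is concave in $q_i$, whence

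$$\Delta\le N(a-\bar q)(b-q+\bar q)-(m-q)(n-q)\le\big(N\mu(K)\mu(C)-1\big)(m-q)(n-q)\le0 .\qquad∎$$

Combining (4), Proposition 2 and Lemma 2 yields

$$\gamma(r)=0\iff r\ge n\rho_N(m/n). \tag{7}$$

**Proof of Theorem 1(a).** For $r<r_\star$, the complex image of $\Phi_r$ has dimension below $M$. A nonzero polynomial therefore vanishes on $\mathcal V_r$, and the closure of $\mathcal V_r$ is a null set. The claim about tabular instances follows from (2). ∎

### A.4 Real Solutions in the Staircase Regime

**Lemma 5 (Castling).** *If $0\le a\le n$ and $Na(n-a)<n^2$, then $GL_n(\mathbb C)$ has a dense orbit on $\mathrm{Gr}(a,n)^N$.*

*Proof.* We use induction on $n$. Passing to annihilators, assume $a\le n/2$. If $Na\le n$, generic subspaces are independent, and independent tuples form one orbit. Otherwise put $n'=Na-n>0$. From $Na\cdot n/2\le Na(n-a)<n^2$ we get $n'<n$.

Call $\ell\le Na$ *good* if $GL_\ell\times GL_a^N$ has a dense orbit on $\ell\times Na$ matrices, viewed as $N$ blocks of width $a$. Taking row spaces, this means that $GL_a^N$ has a dense orbit on $\mathrm{Gr}(\ell,Na)$. Taking annihilators then shows that $n$ is good if and only if $n'$ is.

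If $\ell<a$, then $\ell$ is good, because $GL_a$ is transitive on $\ell\times a$ matrices of full rank. If $\ell\ge a$, taking column spaces of the blocks shows that $\ell$ is good exactly when $GL_\ell$ has a dense orbit on $\mathrm{Gr}(a,\ell)^N$. Finally,

$$n'^2-Na(n'-a)=Na^2-nn'=n^2-Na(n-a)>0 .$$

So $n'$ is good, either because $n'<a$ or by induction. Hence $n$ is good. ∎

**Proof of Theorem 1(b).** Let $r=r_\star$ and $a=n-r$. If $N\ge4$, the formula for $\rho_N$ gives $a/n\le t_{k+1}<t_\infty$ for some $k$, so $Na(n-a)<n^2$. For $N\le3$ this inequality always holds. Lemma 5 supplies a dense orbit $O$, which is Zariski-open. With probability one, $(\operatorname{col}X_i)_i\in O$.

The complex parameters with $A_i$ of rank $r$ and $(\ker A_i)_i\in O$ form a dense open set. By (7), their image under $\Phi_r$ contains a nonempty Zariski-open set, and hence almost every real tuple.

Write such a tuple as $W_i=W+B_iA_i$ over $\mathbb C$. Some $G\in GL_n(\mathbb C)$ satisfies $\ker A_i=G\operatorname{col}X_i$ for all $i$. Then $(G,WG)$ solves the linear system of the algorithm, and $\det G\ne0$.

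The system has real coefficients, so its complex solution space is the complexification of the real one. The polynomial $\det G$ is therefore not identically zero on the real solutions, and a Gaussian solution has $G$ invertible almost surely. Together with part (a), this gives $r_{\rm sat}=r_\star$. ∎

### A.5 Real Solutions in General

We use the classical rational cohomology of Grassmannians ([16]; see also [3, §3]). The ring $H^*(\mathrm{Gr}_{\mathbb C}(k,l);\mathbb Q)$ is generated by the Chern classes of the tautological subbundle and quotient bundle. Its only relations say that the two total classes multiply to 1. The ring $H^*(\mathrm{Gr}_{\mathbb R}(2k,2l);\mathbb Q)$ has the same presentation in Pontryagin classes. Thus $c_j\mapsto p_j$ is a ring isomorphism. It extends to products by the Künneth formula.

**Proposition 3.** *If $m,n,r$ are even and $r\ge n\rho_N(m/n)$, then $\mathcal V_r$ is dense.*

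*Proof.* We may assume $a=n-r>0$. Over either field, consider

$$\mathcal X=\mathrm{Gr}(n,n+m)\times\mathrm{Gr}(a,n)^N,\qquad\mathcal E=\bigoplus_i\operatorname{Hom}(\mathcal K_i,\mathcal Q).$$

Here $\mathcal Q$ is the quotient bundle on the first factor, and $\mathcal K_i$ is the subbundle on the $i$-th remaining factor.

A tuple $J$ of $(n+m)\times n$ matrices $J_i=\binom{G_i}{H_i}$ defines a section $s_J$ of $\mathcal E$. It vanishes at $(V,K)$ exactly when $J_iK_i\subseteq V$ for all $i$. The linear map $J\mapsto s_J(V,K)$ is onto each fiber. By parametric transversality, almost every $s_J$ is transverse to the zero section. The same holds for its restrictions to any finitely many fixed submanifolds.

Suppose the $G_i$ are invertible, and put $W_i=H_iG_i^{-1}$. When $V$ is the graph of a matrix $W$,

$$s_J(V,K)=0\iff(W_i-W)\,G_iK_i=0\text{ for all }i. \tag{8}$$

*Step 1: the complex problem of half the size.* Work over $\mathbb C$ with $m/2$, $n/2$ and $r/2$. Condition (7) is invariant under this scaling. By (8), a generic $s_J$ therefore has a zero. Choose such a section that is also transverse. Its zero set is a nonempty compact complex submanifold of a projective manifold, so it pairs positively with a power of the Kähler class. It is Poincaré dual to the top Chern class of $\mathcal E$, which is thus nonzero in rational cohomology.

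*Step 2: the real problem of full size.* Over $\mathbb R$, each $\operatorname{Hom}(\mathcal K_i,\mathcal Q)$ is orientable, because both ranks are even. We compute its rational Euler class by the splitting principle. Split $\mathcal K_i$ and $\mathcal Q$ into oriented planes with Euler classes $x_j$ and $y_l$. Their Pontryagin classes are the elementary symmetric functions of the $x_j^2$ and of the $y_l^2$.

A real linear map between oriented planes is the sum of a complex linear and an antilinear map. The Euler class is therefore

$$\pm\prod_{j,l}(y_l-x_j)(y_l+x_j)=\pm\prod_{j,l}(y_l^2-x_j^2).$$

In Step 1, the corresponding summand has top Chern class $\prod_{j,l}(\eta_l-\xi_j)$, in terms of Chern roots. So the isomorphism $c_j\mapsto p_j$ sends the class of Step 1 to the Euler class of the real bundle $\mathcal E$, up to sign. This Euler class is nonzero, and every real section has a zero.

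*Step 3: a zero that is a graph.* The points where $V$ is not a graph form finitely many submanifolds of positive codimension, indexed by $\dim(V\cap(0\oplus\mathbb R^m))\ge1$. For almost every real $J$, the zero set is a manifold of dimension $\dim\mathcal X-\operatorname{rank}\mathcal E$, and it is nonempty by Step 2. Its intersection with each of these submanifolds is empty or has smaller dimension. So some zero has $V$ a graph.

By (8), $(H_iG_i^{-1})_i\in\mathcal V_r$ for almost every $J$. The map $J\mapsto(H_iG_i^{-1})_i$ is continuous and onto, so $\mathcal V_r$ is dense. ∎

**Proof of Theorem 1(c).** The lower bound is part (a). For even $m$ and $n$, apply Proposition 3 with $r=2\lceil r_\star/2\rceil$.

In general, round $m$, $n$ and $r_\star+1$ up to even integers $\tilde m$, $\tilde n$ and $\tilde r\le r_\star+2$. If $\tilde r\ge n$, there is nothing to prove. Otherwise $\tilde r/\tilde n\ge(r_\star+1)/(n+1)\ge r_\star/n$, and likewise $\tilde r/\tilde m\ge r_\star/m$. The left side of (5) therefore holds for the enlarged problem, and Proposition 3 applies to it. Deleting the added row and column preserves both the rank bounds and density. ∎

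## B Proof of Theorem 2

### B.1 Codimension Below the Threshold

**Lemma 6.** *If $r<r_\star$, then $\gamma(r)\ge\gamma_0$.*

*Proof.* The space (4) is the kernel of a map from dimension $N(m-r)(n-r)$ to dimension $mn$. This gives the second term of $\gamma_0$.

For the first, let $\mathcal T\subset\mathbb R^M$ be the image of $d\Phi_r$ at a real point of maximal rank. Its codimension is $\gamma=\gamma(r)$. Let $s$ be the largest integer with $s(s+1)/2\le\gamma$.

In any coset of $\mathcal T$, choose $(Y_i)_i$ minimizing $\sum_i\operatorname{rank}Y_i$. Suppose some $Y_i$ has rank $q>s$, and factor $Y_i=BA$ with inner dimension $q$. Consider the tuples with $BSA$ in position $i$, for symmetric $S$, and zeros elsewhere. They form a space of dimension $q(q+1)/2>\gamma$, so one with $S\ne0$ lies in $\mathcal T$. This $S$ has a nonzero real eigenvalue. Hence $B(I+tS)A$ has rank below $q$ for some real $t$, contradicting minimality.

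The map $(T,(B_i',A_i')_i)\mapsto T+(B_i'A_i')_i$, with $T\in\mathcal T$ and factors of inner dimension $s$, is therefore onto $\mathbb R^M$. By Sard's theorem its differential is onto somewhere. Concatenating the old and new factors shows that $d\Phi_{r+s}$ is onto somewhere. Thus $r+s\ge r_\star$, by (7) if $r+s\le n$ and trivially otherwise. It follows that $\gamma\ge s^2/2\ge(r_\star-r)^2/2$. ∎

### B.2 From Codimension to Residual Heterogeneity

We use Milnor's bound [17]: the common zero set in $\mathbb R^p$ of any number of polynomials of degree at most 2 has at most $2\cdot3^{p-1}$ connected components.

**Lemma 7.** *Let $D=M-\gamma(r)$. For every integer $L\ge1$, the set $\sigma(\mathcal V_r)$ is covered by at most $54^ML^D$ balls of radius $1/L$ in the maximum norm.*

*Proof.* On each coordinate axis of $\mathbb R^M$, choose $L$ cut points whose images under $\sigma$ divide $(0,1)$ into intervals shorter than $1/L$. They divide $\mathbb R^M$ into closed boxes, some unbounded. A *flat* is obtained by fixing some coordinates, possibly none, at cut points.

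Since $d\Phi_r$ has rank at most $D$, Sard's theorem shows that the projection of $\mathcal V_r$ to any $D+1$ coordinates is a null set. After perturbing the cut points, no flat that fixes more than $D$ coordinates meets $\mathcal V_r$. At most $2^ML^D$ flats remain.

For a flat $\Lambda$, the set $\Phi_r^{-1}(\Lambda)$ is defined by quadratic equations in $mn+Nr(m+n)\le3M$ variables. Its continuous image $\mathcal V_r\cap\Lambda$ thus has at most $27^M$ components. Mark one point in each component, for every flat. There are at most $54^ML^D$ marked points.

Suppose a box meets $\mathcal V_r$. Take a face of least dimension that meets $\mathcal V_r$, allowing the box itself, and let $\Lambda$ be its affine hull. Then $\mathcal V_r\cap\Lambda$ misses the relative boundary of that face, so one of its components lies inside the face. The box therefore contains a marked point. Since $\sigma$ maps each box to a set of diameter at most $1/L$ in the maximum norm, the images of the marked points are the required centers. ∎

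**Proof of Theorem 2.** Put $\gamma=\gamma(r)$ and $L=\lceil900^{M/\gamma}\rceil\le1000^{M/\gamma}$. If $\operatorname{dist}(P,\sigma(\mathcal V_r))<\sqrt M/L$, then $P$ lies within Euclidean distance $2\sqrt M/L$ of a center from Lemma 7. A ball of radius $t\sqrt M$ in $\mathbb R^M$ has volume at most $(t\sqrt{2\pi e})^M$. This event therefore has probability at most

$$54^ML^{M-\gamma}\Big(\frac{2\sqrt{2\pi e}}L\Big)^M\le450^ML^{-\gamma}\le2^{-M}.$$

Outside it, (1), (2) and Lemma 6 give

$$\inf_{W,\phi}\mathcal R\ \ge\ \frac{\beta^2}{mn\,L^2}\ \ge\ \frac{\kappa^2}{L^2}\ \ge\ 10^{-6M/\gamma_0}\,\kappa^2 .\qquad∎$$

## Limitations

For $N\ge4$ and $c\le\lambda_N$, Theorem 1 is exact when $m$, $n$ and $r_\star$ are even. Otherwise it leaves up to three possible values. The existence proof in this regime gives no efficient algorithm.

The constant in Theorem 2 is dimension-free but too small for numerical use, and we do not know its best dependence on $\varepsilon$. Our lower bounds concern clients whose data determine every entry of the matrix, or of a block as in Section 4. Small datasets can be fitted at lower rank.

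Our upper bounds concern heterogeneity at optimal or nearly stationary parameters. They do not control it along a training trajectory or show that the pFedDPO iteration reaches such parameters. With several adapted matrices, density holds block by block, but heterogeneity in non-adapted parameters can remain.
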